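# Output-sensitive multiplication of floating point expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expansion stores a number as a list of floating point numbers and pays nothing for the gaps between them. Existing multiplication algorithms either form the partial products one by one or fill the gaps. We present Monte Carlo algorithms that do neither. We work in radix 2 with an unbounded exponent range. Our bounds omit factors polynomial in the precision, in the bit length of the exponents, and in the logarithms of the sizes and degrees.

With $t$ input components, an exact product of length $k$ is computed in time $t+k$, even when it is short only because of carries. The exact value of a division-free program of $s$ operations takes time $t+s(k+1)$, however long its intermediate values are. The $k$ leading components of a sum of products, each correctly rounded, take time $t\sqrt k+k$, so the sign takes time $t$. For $t=k$, the best exponent of this last problem equals that of text-to-pattern Hamming distances. Finally, a quotient costs $t$ plus the number of distinct exponents among its partial products.

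## Introduction

We begin with a pencil and paper example and the difficulty that it hides. Earlier work and the results of this text follow.

### Motivation

Casting out nines folds a number onto a single digit. With more nines, it can show the number itself. The remainders of $3\times10^{1000}+700$ modulo $999\,999$ and $9\,999\,999$ are $30\,700$ and $3\,000\,700$. Both nonzero digits are visible, and we learn their positions modulo 6 and 7. Remainders can be multiplied, so we may hope to find a short product without looking at its partial products.

Carries get in the way. The product $333\,333\times3$ has six partial products, none of which cancel, yet it is $10^6-1$. Carries also run through the folded digits and mix them.

### Length of the result *versus* partial products

Boldo, Daumas, Moreau-Finot and Théry [1] designed operators on expansions that deliver the most significant components first, so that the work adapts to the data. Their multiplier orders the partial products with a priority queue, a task they relate to $X+Y$ sorting, and feeds them to an adder. Its work depends on the number of partial products consumed, which may be far larger than the number of components delivered.

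For an even precision $p$, consider
$$X=\sum_{i=0}^{N-1}\frac{2^p-1}{3}\,2^{pi},\qquad Y=\sum_{j=0}^{N-1}3\cdot2^{2pNj}.$$
The $N^2$ partial products are positive and have distinct exponents. Their sum $\sum_j(2^{pN}-1)2^{2pNj}$ needs at most $2N$ components. In a nearly vanishing determinant $XY-X'Y'$, every partial product may be consumed before the sign is known.

We ask whether the cost can depend only on what is read and what is delivered.

### Prior art

**Floating point expansions.** The multipliers of Priest [2], Shewchuk [3] and Muller, Popescu and Tang [4] also form partial products individually. Conversion to long integers allows fast multiplication, but its cost is exponential in the bit length of the exponents. Demmel studied this long exponent setting, where no polynomial time algorithm is known for an accurate determinant [5, 6]. Finding the sign of a general division-free program is the problem PosSLP [7].

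**Sparse polynomials.** Output-sensitive polynomial multiplication is well understood [8–10], as is the interpolation of programs [11]. These results do not account for carries: read as a polynomial in the radix, our example has $N^2$ terms. We borrow from this field the folding of exponents modulo a random prime and their location by Chinese remaindering [12, 13]. Our final check is Schönhage's [14]. Sparse residues modulo $2^Q-1$ also appear in cryptography [15].

**Leading terms.** For polynomials with nonnegative coefficients, Bringmann and Nakos obtain $k$ leading terms of a product in time about $k^{4/3}$ [17]. We do not improve this case. A bound shaped like that of our Theorem 8 is known for restricted sumsets [18], where nothing cancels. With signed coefficients, a truncated product can be verified quickly [19]. We use Abrahamson's split into small and large products [20] and the usual reduction of comparisons to equal prefixes, as in [21].

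**On-line arithmetic.** Our divider combines the classical SRT selection of signed digits with the schedule of Fischer and Stockmeyer [23] and van der Hoeven [24].

### Contributions

All results below are Monte Carlo, for radix 2. The notation $\tilde O$, defined in Section 1.2, hides the factors listed in the abstract.

- **Exact results (Theorem 6).** A product is computed in time $\tilde O(t+k)$, nearly linear in the lengths of its input and output. A division-free program of $s$ operations takes $\tilde O(t+s(k+1))$.
- **Leading components (Theorems 8 and 9).** The first $k$ components of a sum of products take $\tilde O(t\sqrt k+k)$, whatever the cancellations. The sign of a fixed predicate of degree $d$ takes $\tilde O(t^{\lceil d/2\rceil})$, against $t^d$ partial products.
- **The exponent (Theorem 10).** For sums of products, the resulting exponent $3/2$ can be lowered exactly as far as that of Hamming distances.
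- **Division (Theorem 11).** Partial products with the same exponent are paid for once. This bound remains quadratic in the worst case.

To our knowledge, no bound subquadratic in $t+k$ was known for the exact product of expansions or for its leading components.

The main idea is to replace the digits of a number $Z$ by the fractional parts of the numbers $Z/2^j$. This sequence is additive, so carries disappear, and it is small whenever $Z$ has a short expansion. Such sequences are known in dynamics as homoclinic points [16]. Here they turn the recovery of an expansion into a search for the large entries of a vector.

Section 1 gives the definitions and basic properties. Section 2 builds the toolset.

## 1 Definitions and properties

### 1.1 Floating point numbers and expansions

Fix a precision $p\ge2$. A **float** is a number $n\times2^e$ with integers $|n|<2^p$ and $e$. As in [1], $e$ is its amplitude. There is no overflow or underflow. We write $\circ$ for rounding to the nearest (even) float, and $e(x)=\lfloor\log_2|x|\rfloor$.

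An **expansion** is a finite list of floats, and its value is their exact sum. Inputs may overlap and need not be sorted. The **canonical components** of a real number $Z$ are
$$z_1=\circ(Z),\qquad z_{i+1}=\circ(Z-z_1-\dots-z_i).$$
The nonzero ones form the **canonical expansion**, and their number is the **length** $\ell(Z)$.

A **term** is a number $\pm2^e$. The **weight** $w(Z)$ of a dyadic number is the least number of terms with sum $Z$. A shortest such sum has distinct exponents. The weight is subadditive, and a float has weight at most $p$.

**Theorem 1 (Length).** *For every dyadic $Z$, $\ \ell(Z)\le w(Z)\le p\,\ell(Z)$.*

*Proof.* It suffices to show that $w(Z-\circ(Z))<w(Z)$ for $Z\ne0$. This gives the first inequality, and subadditivity gives the second.

Let $j=e(Z)-p+1$, so that $\circ(Z)$ is a multiple of $2^j$ nearest to $Z$. In a shortest sum for $Z$, let $R$ collect the terms of exponent below $j$. Since $|R|<2^j\le|Z|$, it has fewer than $w(Z)$ terms.

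Now $Z-\circ(Z)$ is $R$ or $R-\sigma2^j$, where $\sigma$ is the sign of $R$. The second case requires $|R|\ge2^{j-1}$. Then $\sigma2^{j-1}$ is a term of $R$, and changing its sign gives $R-\sigma2^j$. $\Box$

Thus no expansion of $Z$ has fewer than $\ell(Z)/p$ components. The next theorem says that an approximation of large weight already has the right leading components.

**Theorem 2 (Stability).** *Let $M<2^b$ be a positive integer, and let $Z'$ be a multiple of $2^\theta$ with*
$$|Z-Z'|\le M2^\theta\qquad\text{and}\qquad w(Z')>pk+1+b.$$
*Then $Z$ and $Z'$ have the same first $k$ canonical components.*

*Proof.* Suppose that they first differ at index $i\le k$, and let $T$ be the sum of the earlier components. The closed interval between $Z-T$ and $Z'-T$ contains a number $\mu$ that is zero or the midpoint of two consecutive floats. Hence $A=T+\mu$ satisfies
$$w(A)\le p(i-1)+p+1\le pk+1,\qquad|Z'-A|\le M2^\theta.$$
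Drop the terms of exponent below $\theta$ from a shortest sum for $A$. They total less than $2^\theta$ in magnitude. What remains differs from $Z'$ by $2^\theta$ times an integer of magnitude at most $M$. So $w(Z')\le pk+1+b$, a contradiction. $\Box$

We will also use the following **spacing rule**. If the $h_i$ are finitely many integers with $|h_i|<2^p$, and $g=2p+3$, then the nonzero numbers $h_i2^{gi}$ form the canonical expansion of their sum. Indeed, such a float is at distance at least $2^{gi-p}$ from its neighbours, while the lower ones total less than $2^{gi-p-2}$.

### 1.2 Exact operations

We count bit operations on a random access machine with random bits. The algorithms are given an integer $\lambda\ge p$ such that $2^\lambda$ bounds the magnitudes of the input amplitudes and the numbers of input components, operations and requested components. We write
$$\tilde O(T)=(T+1)\,\lambda^{O(1)}.$$

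"With high probability" means that the answer is correct and the time bound holds with probability at least $1-2^{-\lambda}$. Multiplying $\lambda$ by a constant does not change $\tilde O$. We may therefore call a subroutine $2^{O(\lambda)}$ times, with parameters of size $2^{O(\lambda)}$, and assume that every call behaves as specified.

Addition is already cheap. We recall why, in the form needed later.

**Theorem 3 (Accumulator).** *A number, initially zero, can be maintained as a sum of terms with distinct exponents so that any $h$ of the following operations take time $\tilde O(h)$: add a float, read the sign, read the value to $O(\lambda)$ significant bits, read the rounded value. In particular, the canonical expansion of a sum of $h$ floats takes time $\tilde O(h)$.*

*Proof.* Keep the terms in a balanced search tree. Two terms with the same exponent are cancelled or merged. If the two highest terms are $\sigma2^e$ and $-\sigma2^{e-1}$, replace them by $\sigma2^{e-1}$. Each such step reduces the number of terms, so it can be charged to an insertion.

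Afterwards, if the highest term is $\sigma2^e$, the value has sign $\sigma$ and magnitude between $2^{e-1}$ and $2^{e+1}$. Its leading bits are approximated from the highest positions. An approximation to $p+5$ bits leaves a bounded number of candidates for the rounded value. We decide between them by subtracting each midpoint, reading the sign and adding the midpoint back.

For the last claim, repeatedly read and subtract the rounded value. By Theorem 1, at most $ph$ rounds are needed. $\Box$

A dyadic number has a residue modulo any odd integer. Modulo $2^Q-1$, only the exponents modulo $Q$ matter. We **fold** $h$ terms by adding their signs into $Q$ counters, propagating the carries and reducing. This takes time $\tilde O(h+Q)$. Two residues are multiplied in time $\tilde O(Q)$ [25].

### 1.3 Fractional parts

Let $\|x\|$ be the distance from $x$ to the nearest integer. The **profile** of a dyadic number $Z$ is the sequence
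$$u_j=Z/2^j\bmod1\qquad(j\in\mathbb Z).$$
We say that $Z$ has **range** $L$ if it is a multiple of $2^{-L}$ and $|Z|\le2^L$. We then put $I=\{-L+1,\dots,L+9\}$. Since $u_j=0$ for $j\le-L$, and $\|u_j\|\le2^{L-j}$,
$$\sum_{j\notin I}\|u_j\|\le2^{-9}.\tag{1}$$

**Theorem 4 (Profile).** *Let $Z$ have range $L$.*

1. *We have $\sum_j\|u_j\|\le w(Z)$.*
2. *For $Q\ge2$, let $\rho_a$ be the residue of $2^{-a}Z$ modulo $2^Q-1$. Then*
$$\sum_{j\equiv a\ (\mathrm{mod}\ Q)}u_j=\frac{\rho_a}{2^Q-1}\pmod1.$$
3. *Let $y_j$ be real numbers with $\|y_j-u_j\|\le1/8$ on $I$ and $y_j=0$ elsewhere. If $\delta_j$ is the integer nearest to $2y_{j+1}-y_j$, then $Z=\sum_j\delta_j2^j$.*

*Proof.* The profile is additive in $Z$, so it is enough to check the first two claims for $Z=2^e$. Here $u_j=0$ for $j\le e$ and $u_j=2^{e-j}$ for $j>e$. The norms sum to 1. If $j_0$ is the least $j>e$ congruent to $a$, the sum in the second claim is $2^{Q+e-j_0}/(2^Q-1)$. Its numerator is congruent to $2^{e-a}$.

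For the third claim, choose reals $\xi_j\equiv Z/2^j\pmod1$ with $|\xi_j-y_j|\le1/8$. In particular $\xi_{-L}=0$ and $\xi_{L+10}=Z/2^{L+10}$. The number $2\xi_{j+1}-\xi_j$ is an integer within $3/8$ of $2y_{j+1}-y_j$, so it equals $\delta_j$. The digits vanish outside $[-L,L+9]$, and
$$\sum_{j=-L}^{L+9}\delta_j2^j=2^{L+10}\xi_{L+10}-2^{-L}\xi_{-L}=Z.\qquad\Box$$

The fraction in the second claim is a periodic binary fraction. Its period is a rotation of the $Q$ bits of $Z\bmod(2^Q-1)$. Reading seven bits at each rotation therefore gives, in total time $\tilde O(Q)$, numbers $f_Q(a)$ with
$$\Big\|f_Q(a)-\sum_{j\equiv a\ (\mathrm{mod}\ Q)}u_j\Big\|\le\eta,\qquad\eta=2^{-7}.\tag{2}$$

## 2 Toolset for the multiplication and the division

Two tools are added to the accumulator. UF (unfold) recovers a number of small weight from its residues. CT (cut) supplies the residues of a truncated product.

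### 2.1 Unfolding

**Theorem 5 (UF).** *Let $K,L\le2^{O(\lambda)}$ be given positive integers, and let $Z$ have range $L$. There is a procedure that asks for $Z$ modulo $\lambda^{O(1)}$ numbers $2^Q-1$ with $Q=\tilde O(K)$, and modulo one odd prime of $O(\lambda)$ bits. After $\tilde O(K)$ further operations, it either gives up or returns a list of $\tilde O(K)$ terms. With high probability, a returned list has sum $Z$, and the procedure does not give up if $w(Z)\le K$.*

*Proof.* Let $g=\lceil\log_2|I|\rceil=O(\lambda)$. Call the first $g$ primes *small*. Their product is at least $|I|$. Let $\mathcal P$ consist of the next $2^{11}Kg$ primes. By Chebyshev's estimate they are at most $\tilde O(K)$, and a sieve lists them in that time.

*One trial.* Draw $P$ uniformly from $\mathcal P$. Compute $f_P$, and $f_{Pr}$ for every small prime $r$. For each class $a$ modulo $P$, proceed as follows.

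1. For each small $r$, consider the $r$ classes modulo $Pr$ contained in $a$. Select one where $\|f_{Pr}\|$ is largest. This specifies a residue modulo $r$.
2. At most one $j\in I$ has all the specified residues. If it exists and lies in the class $a$, set $v_j=f_P(a)$.

All other $v_j$ are implicitly zero. A trial costs $\tilde O(K)$.

*Its accuracy.* Assume $w(Z)\le K$ and fix $j\in I$. For any other $i\in I$, the difference $i-j$ has at most $g$ prime factors. By Theorem 4(1), the sum of $\|u_i\|$ over the other $i\in I$ congruent to $j$ modulo $P$ has expectation at most $Kg/|\mathcal P|=2^{-11}$. By Markov's inequality and (1), with probability at least $7/8$,
$$\sum_{i\ne j,\ i\equiv j\ (\mathrm{mod}\ P)}\|u_i\|\le2^{-8}+2^{-9}\le\eta.\tag{3}$$

Suppose that (3) holds. By (2), the values $f_P(j)$ and $f_{Pr}(j)$ are within $2\eta$ of $u_j$. Every class that competes with that of $j$ in step 1 has $\|f_{Pr}\|\le2\eta$.

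If $\|u_j\|>4\eta$, the class of $j$ wins for every $r$, and $v_j=f_P(j)$. Otherwise $v_j$ is either $0$ or $f_P(j)$. In all cases $\|v_j-u_j\|\le4\eta$.

*The vote.* Run $O(\lambda)$ independent trials. By Hoeffding's inequality and a union bound over $I$, with high probability every $j\in I$ has more than half of its values within $4\eta$ of $u_j$.

Choose for $y_j$ one of these trial values that is within $8\eta$ of more than half of them, taking zero if there is none. In the good event, any accurate value qualifies. Any value that qualifies is within $8\eta$ of an accurate one, hence within $12\eta<1/8$ of $u_j$.

Only the $\tilde O(K)$ indices set in some trial need attention, since $y_j=0$ for the others. Represent each $y_j$ in $[-1/2,1/2]$ and compute the digits of Theorem 4(3). They satisfy $|\delta_j|\le2$, so we obtain $\tilde O(K)$ terms. Their sum $Z'$ equals $Z$ in the good event.

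*The check.* Whatever the weight of $Z$, the integer $2^L(Z-Z')$ has $O(L)$ bits. If it is nonzero, it has $O(L)$ prime factors. With high probability, a random prime of $C\lambda$ bits is not among them, for a large enough constant $C$. We return the list if $Z'$ and $Z$ agree modulo this prime, and give up otherwise. $\Box$

### 2.2 Exact multiplication

A **program** is a sequence of additions, subtractions and multiplications applied to input expansions and earlier results. Constants count as inputs. An input has degree 1. The degree of a sum or difference is the larger of the two degrees, and that of a product is their sum.

**Theorem 6 (Exact evaluation).** *Consider a program with $s\ge1$ operations and degree at most $2^\lambda$, whose inputs have $t$ components in total. Let $Z$ be its value and $k=\ell(Z)$, which is not given. With high probability, the canonical expansion of $Z$ is computed in time $\tilde O(t+s(k+1))$. In particular, a product takes time $\tilde O(t+k)$.*

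*Proof.* Put $E=2^\lambda$. Each input is a multiple of $2^{-E}$ of magnitude at most $2^{3E}$. By induction, a value of degree $d$ computed at step $i$ is a multiple of $2^{-dE}$ of magnitude at most $2^{d(3E+i)}$. So $Z$ has range $L=4E^2$.

Call UF with $K=1,2,4,\dots$ until it returns a list. To obtain $Z$ modulo $2^Q-1$, fold the inputs that are used, at most $2s$ of them, and run the program on the residues. This costs $\tilde O(t+sQ)$. Modulo the checking prime, powers of two are computed by repeated squaring and the cost is $\tilde O(t+s)$. One call therefore costs $\tilde O(t+sK)$.

By Theorem 1, $w(Z)\le pk$, so the loop ends with $K\le2p(k+1)$. Theorem 3 converts the list to the canonical expansion. $\Box$

The intermediate values are never written as expansions. For instance,
$$3\prod_{i=0}^{n-1}\big(1+4^{2^i}\big)=4^{2^n}-1$$
is found in time polynomial in $n$ and $p$, although the product before the factor 3 has exponentially many components for fixed $p$.

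A program has degree at most $2^s$, so we may always take $\lambda\ge s$. PosSLP is thus solved in randomized time polynomial in $s$ and the weight of the result. Determinants have division-free programs of polynomial size. Hence the exact determinant of a floating point matrix takes randomized time polynomial in the sizes of the input and output, even with long exponents.

### 2.3 Adaptable multiplication

The full result may be long when only its beginning is wanted. We now consider
$$Z=\sum_iX_iY_i,\tag{4}$$
where the $X_i$ have $m\ge1$ components in total and the $Y_i$ have $n\ge1$.

Using the accumulator, write each operand as a sum of terms with distinct exponents. These lie in $[-H,H]$ for some integer $H=2^{O(\lambda)}$. The $X_i$ have at most $M=pm$ terms in total. Let $Z_\theta$ be the sum of those partial products $\pm2^{e+f}$ in (4) that satisfy $e+f\ge\theta$. Then
$$Z_{2H+1}=0,\qquad Z_{-2H}=Z.$$

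The partial products that come from one term of one $X_i$ have distinct exponents. Consequently
$$|Z-Z_\theta|\le M2^\theta,\qquad Z_{\theta-1}-Z_\theta=h\,2^{\theta-1}\ \text{ for an integer }|h|\le M.\tag{5}$$
The next tool writes $Z_\theta$ as a sum of complete products.

**Theorem 7 (CT).** *For $-2H\le\theta\le2H+1$, one can write in time $\tilde O(m+n)$*
$$Z_\theta=\sum_cU_cV_c,$$
*where the $U_c$ have $\tilde O(m)$ terms in total and the $V_c$ have $\tilde O(n)$. The residue of $Z_\theta$ takes time $\tilde O(m+n+Q+\sqrt{mnQ})$ modulo $2^Q-1$, and $\tilde O(m+n)$ modulo an odd prime of $O(\lambda)$ bits.*

*Proof.* Give a term $\pm2^e$ of $X_i$ the key $\alpha=e+4H$. Give a term $\pm2^f$ of $Y_i$ the key $\alpha'=\theta-1-f+4H$. These are nonnegative integers of $O(\lambda)$ bits, and $e+f\ge\theta$ means $\alpha>\alpha'$. This holds exactly when, at some bit position, $\alpha$ has a 1, $\alpha'$ has a 0, and their higher bits agree. That position is unique.

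Let $c$ consist of an index $i$, a bit position and a string of higher bits. Let $U_c$ collect the terms of $X_i$ whose key has these higher bits followed by 1. Let $V_c$ collect those of $Y_i$ whose key has them followed by 0. Each required partial product occurs once, and no other occurs. A term belongs to $O(\lambda)$ groups, which are formed by sorting.

Let $a_c$ and $b_c$ be the numbers of terms of $U_c$ and $V_c$. If $a_cb_c\le Q$, add their partial products to one shared array of $Q$ counters. Otherwise fold $U_c$ and $V_c$ and multiply the residues. Apart from $\tilde O(m+n+Q)$, the cost is $\tilde O$ of
$$\sum_c\min(a_cb_c,Q)\le\sum_c\sqrt{a_cb_cQ}\le\Big(Q\sum_ca_c\sum_cb_c\Big)^{1/2}.$$
Modulo the prime, evaluate each $U_c$ and $V_c$ directly. $\Box$

**Theorem 8 (Leading components).** *For $k\ge1$, the first $k$ canonical components of (4) are computed with high probability in time*
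$$\tilde O\big(m+n+k+\sqrt{mnk}\big).$$

*Proof.* Let $b$ be the bit length of $M$, and put $K=pk+1+2b$. All the $Z_\theta$ have a common range $2^{O(\lambda)}$. By Theorems 5 and 7, one call of UF on $Z_\theta$ with the bound $K$ fits in the stated time.

Call it first with $\theta=-2H$. If it returns a list, we know $Z$ and finish with Theorem 3.

Otherwise bisect $[-2H,2H+1]$. Maintain an interval where UF has given up at the lower end and $Z_\theta$ is known at the upper end. This needs no monotonicity. After $O(\lambda)$ calls, we know some $Z_\theta$ and UF has given up on $Z_{\theta-1}$. Thus $w(Z_{\theta-1})>K$, and (5) gives
$$w(Z_\theta)>K-b=pk+1+b.$$
By (5) and Theorem 2, $Z_\theta$ has the same first $k$ canonical components as $Z$. Theorem 3 extracts them. $\Box$

The caller need not choose $k$ in advance. We double it whenever the known components run out, and the total cost obeys the same bound. A delivered component is never revised. Unlike the operators of [1], however, this one reads its operands in full.

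The first canonical component is the correctly rounded value, and it has the exact sign. This gives the first two of the following consequences.

**Theorem 9 (Signs and leading terms).** *The following are computed with high probability.*

1. *The correctly rounded value of a fixed integer polynomial of degree $d\ge1$, at expansions with $t$ components in total, in time $\tilde O(t^{\lceil d/2\rceil})$.*
2. *The correctly rounded determinant of a $\nu\times\nu$ matrix of floats, in time $2^{\nu/2}\sqrt{\nu!}\,(\nu\lambda)^{O(1)}$.*
3. *The $k$ highest nonzero terms of the product of two integer polynomials, each with at most $t$ terms and with degrees and coefficient magnitudes below $2^\lambda$, in time $\tilde O(t\sqrt k+k)$.*

*Proof.* A product of $h\ge1$ floats is a sum of at most $h$ floats.

For (1), split each monomial into two factors of degree at most $\lceil d/2\rceil$. Expand each factor into $O(t^{\lceil d/2\rceil})$ floats and apply Theorem 8 with $k=1$.

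For (2), use Laplace's expansion along $h=\lfloor\nu/2\rfloor$ rows and expand the minors. Then $m,n\le\nu\cdot\nu!/h!$, and $(\nu!/h!)^2\le\nu\,2^\nu\,\nu!$. Apply Theorem 8 with $k=1$, increasing $\lambda$ by $O(\nu\log\nu)$.

For (3), the coefficients of the product are below $2^{3\lambda}$ in magnitude. Take $p=3\lambda$ and substitute $2^{2p+3}$ for the variable. By the spacing rule, the canonical components are the terms of the product. We recover their degrees from $e(z_i)$ by integer division by $2p+3$. $\Box$

For $m=n=k$, Theorem 8 has exponent $3/2$. We now show where it comes from. The **Hamming distance problem** gives two strings of length at most $N$, over an alphabet of size $O(N)$, and asks for the number of matching letters at every shift. Its classical bound is about $N^{3/2}$ [20], and it is equivalent to a variant of 3SUM [22].

**Theorem 10 (Equivalence).** *Let $\gamma\ge1$. The problem of Theorem 8 can be solved with high probability in time $\tilde O((m+n+k)^\gamma)$ if and only if the Hamming distance problem has a bounded-error algorithm with time $N^\gamma(\log N)^{O(1)}$.*

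*Proof.* Given strings $A$ and $B$, take $p=\lceil\log_2N\rceil+2$ and $g=2p+3$. For each letter $c$, put
$$X_c=\sum_{A_i=c}2^{gi},\qquad Y_c=\sum_{B_j=c}2^{-gj}.$$
The coefficient of $2^{gh}$ in $\sum_cX_cY_c$ is the number of matches at shift $h$. By the spacing rule, the first $2N$ canonical components give all the nonzero counts. Here $m,n\le N$ and $\lambda=O(\log N)$. This proves one direction.

Conversely, put $N=m+n+k$. The algorithm of Theorem 8 takes time $\tilde O(N)$ apart from $\lambda^{O(1)}$ evaluations of $\sum_cU_cV_c$ modulo $2^Q-1$, with $Q=\tilde O(N)$. We reduce each evaluation to Hamming distances.

Since $2^Q-1$ divides $2^{hQ}-1$, we may replace $Q$ by a multiple, still $\tilde O(N)$, that exceeds the total number of terms. Reduce the exponents modulo $Q$. Within each operand, cancel or merge terms of equal exponent, cyclically, until the exponents are distinct. Separating the signs leaves four sums of products in which all terms are positive. Consider one of them.

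Independently for each $c$, rotate $U_c$ by a uniformly random amount and $V_c$ by the opposite amount. Their product is unchanged. On either side, the number of terms at a given position is a sum of independent indicators with total mean at most 1. It reaches $h$ with probability at most $1/h!$. With high probability, every position holds $O(\lambda)$ terms.

We can therefore distribute each side over $O(\lambda)$ strings of length $Q$, writing the letter $c$ for a term of $U_c$ or $V_c$. Empty positions receive a blank, different on the two sides. Take a string from each side and reverse the second. Their match counts give, for every $h$, the number of pairs of equal letters whose original positions sum to $h$.

Adding these counts over all pairs of strings gives the coefficient of each $2^h$, and hence the residue. We have used $O(\lambda^2)$ instances, each repeated $O(\lambda)$ times to make errors unlikely. $\Box$

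### 2.4 Division

Quotient digits are fed back into the computation, so we cannot wait for a complete operand before multiplying. We delay the partial products as long as they are too small to matter, and compute them in blocks.

**Theorem 11 (Division).** *Let $A$ and $D\ne0$ be expansions with $t$ components in total, and let $\theta$ be an integer with $|\theta|\le2^\lambda$. Let $x_i$ run over the canonical components of $x=A/D$ of magnitude at least $2^{\theta-2}$, and $d_l$ over the nonzero canonical components of $D$. Let $S$ be the number of distinct sums $e(x_i)+e(d_l)$. With high probability, an expansion within $2^\theta$ of $x$ is computed in time $\tilde O(t+S)$.*

*Proof.* Scale $A$ and $D$ by a signed power of two so that $1\le D<2$. This changes neither $x$ nor $S$. Write the $d_l$ in binary. Their terms have distinct exponents, all at most 1, which form a set $\mathcal D$.

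*Digits.* Start at an integer $j_0\ge\theta$, of size $2^{O(\lambda)}$, with $|x|\le\frac232^{j_0}$, and set $C_{j_0}=0$. For $j=j_0-1,\dots,\theta$, we choose $\delta_j\in\{-1,0,1\}$ so that
$$C_j=C_{j+1}+\delta_j2^j\qquad\text{satisfies}\qquad|x-C_j|\le\tfrac23\,2^j.$$
Let $y=(x-C_{j+1})/2^j$, so $|y|\le4/3$. Suppose that an estimate $\tilde y$ within $1/6$ of $y$ is available. Take $\delta_j=0$ if $|\tilde y|\le1/2$, and the sign of $\tilde y$ otherwise. Then $|y-\delta_j|\le2/3$, as required. The output is $C_\theta$.

*Their positions.* Let $\mathcal C=\{j:\delta_j\ne0\}$. For $j\in\mathcal C$ we have $1/3<|y|\le4/3$, hence $\|x/2^{j+1}\|>1/6$.

Let $x_i$ be the first canonical component that is not a multiple of $2^{j+1}$. Then $e(x_i)\le j+p-1$. It is the rounding of a number congruent to $x$ modulo $2^{j+1}$, whose magnitude exceeds $2^{j+1}/6$. So $|x_i|\ge2^{j-2}\ge2^{\theta-2}$. Thus $j$ is within $O(p)$ of one of the exponents $e(x_i)$ in the statement, and
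$$|\mathcal C|\le|\mathcal C+\mathcal D|=O(pS).\tag{6}$$

*The remainder.* For $h\ge4$, let $D_h$ collect the terms of $D$ with exponents in $(-2^{h+1},-2^h]$. Only $O(\lambda)$ levels $h$ occur. Let $D_*$ collect the remaining terms, at most 17.

An accumulator $R$ starts with the value $A$. For each nonzero digit, we subtract $\delta_j2^jD_*$ at once. At level $h$, cut the integers into blocks of $2^{h-1}$ consecutive positions. When all the digits of a block are known, let $B=\sum\delta_j2^j$ over the block. Compute $BD_h$ by Theorem 6 and subtract it from $R$. Nothing is done if $B$ or $D_h$ has no term.

Before step $j$, the digits still pending at level $h$ total less than $2^{j+2^{h-1}}$ in magnitude, and $|D_h|<2^{1-2^h}$. Therefore
$$|R-(A-C_{j+1}D)|\le2^j\sum_{h\ge4}2^{1-2^{h-1}}\le2^{j-6}.$$
Whenever $R$ changes, compute $\rho\approx R/D$ with relative error at most $2^{-6}$. Then $\tilde y=\rho/2^j$ is within $2^{-6}+2^{-6}(4/3+2^{-6})<1/6$ of $y$.

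*Cost.* While $R$ is unchanged, the position of the next nonzero digit is read from $\rho$. At most one block per level is pending. We jump directly to the next nonzero digit or the next completion of a pending block, whichever comes first, and stop at $\theta$. There are $O(\lambda|\mathcal C|)$ such events.

For a product $BD_h$, let $\mathcal E\subseteq\mathcal C+\mathcal D$ be the set of exponents of its partial products. Each operand has at most $|\mathcal E|$ terms, and the product has weight $O(\lambda|\mathcal E|)$. By Theorems 1 and 6, it costs $\tilde O(|\mathcal E|)$.

The exponents of $D_h$ lie among $2^h$ consecutive integers, and the blocks have length $2^{h-1}$. So an integer belongs to at most three of the sets $\mathcal E$ at one level. Summing over the levels and using (6) gives $\tilde O(S)$. Preparing $A$ and $D$ costs $\tilde O(t)$. $\Box$

The digits do not depend on $\theta$ once $j_0$ is fixed. The divider can thus be suspended and resumed for a higher accuracy without repeating any work.

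## Conclusion

Expansions can be multiplied without forming or sorting their partial products. With randomization, and up to the factors hidden in $\tilde O$, an exact product costs as much as reading the operands and writing the result. The sign of a sum of products costs as much as reading it. The length of a number can be exploited even when carries alone make it short.

These results are asymptotic. They use integer arithmetic on the exponents and long integer products. We claim no gain for the short expansions of IEEE double precision, and the proofs have not been checked by machine.

Three questions remain open.

- Can $k$ leading components of a *single* product be found in time $\tilde O(t+k)$? Theorem 10 concerns sums of products and does not rule this out.
- Can $k$ components of a quotient always be found in time subquadratic in $t+k$? The parameter $S$ of Theorem 11 may be of order $tk$.
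- Can the sign of a determinant with long exponents be found in polynomial time when its exact value is long? Theorem 6 covers short values, and Theorem 9 only reduces the $\nu!$ terms to about their square root.
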